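\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{openproblem}{Open Problem}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Dim}[3]{\mathbb{D}^{#1,k}_{#2,\,#3}(\cH)}

\title{A Characterization of List-Decodable Regression}
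\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each training label is accurate with probability only $\alpha$, and is arbitrary otherwise. A learner can still hope to output $k$ values at each test point, one of which is close to the clean target. Existing characterizations of list learning do not say when this is possible.

We determine the exact threshold value of $\alpha$ for every bounded real-valued hypothesis class and every $k$. It is given by the fractional cover numbers of the families of label sets that the class shatters \emph{jointly}. As a consequence, a class that tolerates any positive noise rate with lists of size $k$ tolerates every $\alpha>0$ with lists of size $\lfloor k/\alpha\rfloor$. On the other hand, some $2$-list learnable classes tolerate no noise with any list size. We also show that $\widetilde O(d/\eps^{k})$ samples suffice, where $d$ is a joint-shattering dimension, and that this is optimal up to an arbitrarily small loss in the exponent.
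\end{abstract}

\section{Introduction}

A list learner answers each test point with up to $k$ predictions and is charged only for the best one. We now know which hypothesis classes can be learned in this way. Charikar and Pabbaraju \cite{CP23} settled the question for classification, Moran et al.\ \cite{MSTY23} for online classification, and Pabbaraju and Sarmasarkar \cite{PS25} for regression. For classification, the sample complexity has since been determined as well \cite{HMMS26,Pab26}.

A principal reason to allow lists is that the labels may be unreliable. The motivating example in \cite{PS25} is a dataset pooled from groups that record measurements in different units. Imagine ten laboratories that each contribute a tenth of the data. Some are faulty, each of the others follows its own hypothesis from a class $\cH$, and the source of each record has been lost. A user from a sound laboratory wants a list that contains \emph{her} value. The existing theory does not promise this. Its realizable guarantee assumes a single laboratory. Its agnostic guarantee only asks the list to fit the observed labels as well as the best single hypothesis does, and every single hypothesis may fit them badly.

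The task in this example is \emph{list decoding}: at each point, a label is accurate with probability at least $\alpha$, and the list must come close to the clean value. In this work, we characterize it for arbitrary classes and arbitrary distributions on the domain. The answer is not given by the dimensions of \cite{PS25}, even when $99\%$ of the labels are clean.

List-decodable learning originates in \cite{BBV08,CSV17}. For regression, it has mainly been studied for linear functions \cite{KKK19,RY20,DKPPS21,BKRTV24}. There the outliers may also have arbitrary covariates, and the goal is a list of parameter vectors. That goal needs distributional assumptions such as anti-concentration \cite{KKK19}. We corrupt only labels and ask for a list of labels at each point, as in the work of \cite{PMSG22} on mixtures of linear regressions. For $k=1$ and $\alpha>1/2$, our model is a real-valued form of Massart noise \cite{MN06,DPT21,CKMY21}. We know of no earlier characterization of list decoding for general classes.

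\subsection{Overview of Results}

We consider classes $\cH\subseteq[0,1]^\cX$. A \emph{pattern} is a finite family $\cF$ of finite sets of labels. It is \emph{persistent} if there are arbitrarily large sets of points on which, for every $A\in\cF$, the class realizes all labelings by elements of $A$, to any desired precision. The same points must serve all $A\in\cF$. The \emph{value} of $\cF$ is $v(\cF)=\max_P\min_{A\in\cF}P(A)$, where $P$ ranges over distributions on labels. This is the reciprocal of the fractional cover number of $\cF$.

\begin{theorem}[Informal, Breakdown Point, see Theorem~\ref{thm:breakdown}]
Suppose that $\cH$ takes more than $k$ values at some point. Let $\alpha_k(\cH)$ be the largest value of a persistent pattern with more than $k$ labels, or $1/(k+1)$ if that is larger. Then $\cH$ can be decoded with lists of size $k$ if $\alpha>\alpha_k(\cH)$, and cannot be if $\alpha<\alpha_k(\cH)$.
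\end{theorem}

Every rational number in $(0,1)$ occurs as such a threshold. Nevertheless, one simple pattern decides whether any noise can be tolerated. A \emph{$k$-fan} is a pattern $\{\{c,c_1\},\dots,\{c,c_k\}\}$ on $k+1$ distinct labels.

\begin{theorem}[Informal, Some Noise Implies Any Noise, see Theorem~\ref{thm:fan}]
The following are equivalent: $\cH$ can be decoded with lists of size $k$ for some $\alpha<1$; no $k$-fan is persistent; $\cH$ can be decoded with lists of size $\lfloor k/\alpha\rfloor$ for every $\alpha\in(0,1)$.
\end{theorem}

The case $k=1$ shows that lists of size $\lfloor1/\alpha\rfloor$ suffice for every class of finite fat-shattering dimension. For larger $k$, list learnability need not survive noise at all. The functions that take at most two values are agnostically $2$-list learnable, but no finite list size decodes them at $\alpha=0.99$ (Example~\ref{ex:two}).

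Noise also changes the learning rate. Let $\eps$ be the probability that the list misses the clean value.

\begin{theorem}[Informal, Sample Complexity, see Theorems~\ref{thm:upper} and~\ref{thm:rate}]
At fixed $k$, $\alpha>1/(k+1)$ and scales, a class of joint-shattering dimension $d$ can be decoded from $\widetilde O(d/\eps^k)$ samples. For every $\alpha<1$, some classes of dimension $d$ with $k+1$ labels require $(d/\eps^k)^{1-o(1)}$ samples.
\end{theorem}

In comparison, realizable and agnostic list classification have rates $1/\eps$ and $1/\eps^2$ for all $k$ \cite{Pab26}. We note that our learners are not computationally efficient, and that we have not optimized their dependence on the scales or on the distance to the threshold.

Our learner has two stages. The first covers the class, on the unlabeled sample, by set-valued experts. The second weighs these experts against the noisy labels. Reductions through covers are standard \cite{BPS09,HKLM22,HMW24}, as are multiplicative weights \cite{LW94}. An ordinary cover does not suffice here, because noise can keep several experts plausible forever, and their predictions may not fit in one list. We need a cover whose experts are \emph{compatible with each other at every point}. Its construction is the main new step. We run $k$ independent copies of a learner and count the sets that they shatter jointly. Counting shattered sets is an idea from \cite{Paj85,ABCH97}, used as a potential for prediction in \cite{AHHM21,Pab26}, and the inequality that drives our count is a form of the union--intersection claim of \cite{PS25}. The use of $k$ copies is what produces the exponent $k$.

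\section{Preliminaries and Notation}

We write $[n]=\{1,\dots,n\}$, and $V|_S$ for the restriction of a class $V$ to a set $S$. Logarithms are natural. A \emph{$k$-list hypothesis} $\mu$ maps each $x\in\cX$ to at most $k$ numbers in $[0,1]$. It \emph{$\gamma$-misses} $h$ at $x$ if every element of $\mu(x)$ is at distance more than $\gamma$ from $h(x)$. Learners may be randomized. As usual, we assume that the events under discussion are measurable. Besides the minimax theorem for finite games, we use Carath\'eodory's theorem in this form: given a distribution $P$ and $r$ sets, some distribution supported on at most $r+1$ points gives each set the same mass as $P$.

\subsection{PAC List-Decodability}

\begin{definition}[Noisy distribution]
A distribution $\cD$ on $\cX\times[0,1]$ is \emph{$(\alpha,\sigma)$-consistent} with $h\in\cH$ if, almost surely,
\[
\Pr_{\cD}\big[\,|y-h(x)|\le\sigma \;\big|\; x\,\big]\ge\alpha .
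\]
We let $\err_\gamma(\mu;h)$ be the probability, over $x$ drawn from the marginal of $\cD$, that $\mu$ $\gamma$-misses $h$ at $x$.
\end{definition}

\begin{definition}[List-Decodable Regression]\label{def:decodable}
Let $m^k_\cH(\alpha,\gamma,\sigma,\eps)\le\infty$ be the least $n$ for which some learner has the following guarantee. For every $h\in\cH$ and every $\cD$ that is $(\alpha,\sigma)$-consistent with $h$, given $n$ i.i.d.\ examples from $\cD$, it outputs a $k$-list hypothesis $\mu$ with $\E[\err_\gamma(\mu;h)]\le\eps$. The class $\cH$ is \emph{$(\alpha,k)$-list-decodable} if for all $\gamma,\eps>0$ there is a $\sigma>0$ with $m^k_\cH(\alpha,\gamma,\sigma,\eps)<\infty$.
\end{definition}

One distribution can be consistent with several hypotheses, and the guarantee then holds for each of them. By Markov's inequality, the same classes are decodable if we ask for small absolute loss with high probability.

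The tolerance $\sigma>0$ says that even accurate labels have finite precision. As in \cite{BLW96}, it prevents a hypothesis from encoding its identity in the low-order digits of a label. Our upper bound applies in particular to exact labels. For classes with finitely many values, the lower bounds hold for exact labels too.

\section{Joint Shattering}

The $(\gamma,k)$-fat-shattering dimension of \cite{PS25} asks whether the class can choose freely among $k+1$ separated labels on many points. Under noise, a learner faces a second difficulty. The class may choose freely within one of several \emph{smaller} label sets, while the noise conceals which set is in use. If $P(A)\ge\alpha$, then labels distributed according to $P$ could be a corruption of clean labels from $A$. This leads to the following definitions.

\begin{definition}[Patterns]
A \emph{pattern} $\cF$ is a nonempty finite family of nonempty finite subsets of $[0,1]$. Its \emph{value} is $v(\cF)=\max_P\min_{A\in\cF}P(A)$. It is \emph{$(\gamma,k)$-wide} if $\bigcup\cF$ contains $k+1$ points with pairwise distances at least $\gamma$.
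\end{definition}

\begin{definition}[Joint-shattering dimension]
The class $\cH$ \emph{$\sigma$-shatters} a finite set $S\subseteq\cX$ with pattern $\cF$ if, for every $A\in\cF$ and every $b\in A^S$, some $h\in\cH$ satisfies $|h(x)-b_x|\le\sigma$ for all $x\in S$. The dimension $\Dim{\beta}{\gamma}{\sigma}$ is the supremum of $|S|$ over the sets $S$ that are $\sigma$-shattered with some $(\gamma,k)$-wide pattern of value at least $\beta$.

A pattern is \emph{persistent} if, for every $\sigma>0$, arbitrarily large sets are $\sigma$-shattered with it.
\end{definition}

Any pattern whose sets are subsets of the sets of a persistent pattern is again persistent. Persistent patterns with a single set correspond to the IN-tuples of Kerr and Li \cite{KL07} in topological dynamics.

\begin{example}\label{ex:two}
Let $\cH$ consist of all functions $\N\to[0,1]$ that take at most two values. Suppose that each of three points carries a lower and an upper threshold. Let $x$ be the point with the least lower threshold. Of the other two, let $x''$ have the greater upper threshold, and call the last one $x'$. A function that lies below both thresholds at $x$, between them at $x'$, and above both at $x''$ takes three values. So the $(\gamma,2)$-fat-shattering dimension is at most $2$ for all $\gamma$, and $\cH$ is agnostically $2$-list learnable by \cite{PS25}.

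However, every fan is persistent and has value $1$. By Theorem~\ref{thm:lower} below, $\cH$ is not $(\alpha,k)$-list-decodable for any $\alpha<1$ and any $k$.
\end{example}

\subsection{Upper Bound for List-Decodable Regression}\label{sec:upper}

\begin{theorem}[Finite joint-shattering dimension is sufficient]\label{thm:upper}
Let $\frac1{k+1}<\beta<\alpha\le1$, $\gamma\in(0,1]$ and $0<\sigma\le\gamma/(48k^2)$. Put $\Delta=\alpha-\beta$, and let $d\ge1$ be an integer with $\Dim{\beta}{\gamma/2}{12k^2\sigma}\le d$. For every $N\ge2$, there is a learner that uses $N-1$ examples and, for every $h\in\cH$ and every $\cD$ that is $(\alpha,\sigma)$-consistent with $h$, outputs a $k$-list hypothesis $\mu$ with
\[
\E[\err_\gamma(\mu;h)]\le \frac{144\,(2/\sigma)^{9k}}{\Delta^2}\,\log\frac{2N}{\sigma}\,\left(\frac{d\log(N+1)}{N}\right)^{1/k}.
\]
In other words, $m^k_\cH(\alpha,\gamma,\sigma,\eps)=\widetilde O(d/\eps^k)$ for fixed $k$, $\sigma$ and $\Delta$.
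\end{theorem}

We prove this in a sequential setting. The learner knows points $x_1,\dots,x_N$ in advance, and in round $t$ it predicts a list for $x_t$ and then sees a noisy label $y_t$. Section~\ref{sec:forbidden} specifies which collections of predicted sets are compatible. Section~\ref{sec:scheme} builds compatible experts without using any labels, and Section~\ref{sec:decode} combines them. Section~\ref{sec:batch} returns to i.i.d.\ examples.

\subsubsection{Construction of the Forbidden Tuples}\label{sec:forbidden}

Let $Y=\{0,\sigma,2\sigma,\dots,\lfloor1/\sigma\rfloor\sigma\}\cup\{1\}$ and $B=|Y|$, so that $3\le B\le2/\sigma$. Round each $(h(x_1),\dots,h(x_N))$ coordinatewise to a nearest element of $Y$, and let $V\subseteq Y^N$ be the set of resulting vectors. For $A\subseteq Y$, let $\bar A$ be the set of points of $[0,1]$ within $3\sigma/2$ of $A$. If the rounded value of $h(x_t)$ lies in $A$, then an accurate label $y_t$ lies in $\bar A$.

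\begin{definition}[Forbidden tuples and free families]
A tuple $F=(A_1,\dots,A_k)$ of nonempty subsets of $Y$ is \emph{forbidden} if
\begin{enumerate}
\item[(i)] $|A_j|\le4k$ for all $j$;
\item[(ii)] some distribution $P$ has $P(\bar A_j)\ge\beta$ for all $j$; and
\item[(iii)] $\bigcup_jA_j$ contains $k+1$ points with pairwise distances greater than $\gamma-2\sigma$.
\end{enumerate}
Let $\cO$ be the set of forbidden tuples. A family $\cK$ of subsets of $Y$ is \emph{free} if it contains $\emptyset$, is closed under taking subsets, and does not contain all the sets of any forbidden tuple.
\end{definition}

There are at most $B^{4k}$ nonempty subsets of $Y$ of size at most $4k$, so $|\cO|\le B^{4k^2}$. For $U^1,\dots,U^k\subseteq V$, we say that $(U^1,\dots,U^k)$ \emph{shatters} $S\subseteq[N]$ with $F$ if $A_j^S\subseteq U^j|_S$ for every $j$. The empty set is shattered exactly when all the $U^j$ are nonempty.

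The next two claims are proved in Appendix~\ref{app:upper}. The first says that forbidden tuples shatter only small sets. The second says that sets from a free family either fit in one list, or cannot all be plausible.

\begin{claim}\label{claim:dim}
If $(V,\dots,V)$ shatters $S$ with a forbidden tuple, then $|S|\le d$.
\end{claim}

\begin{claim}\label{claim:dual}
Let $\cG$ be a collection of nonempty sets from a free family. Suppose that $\bigcup\cG$ cannot be covered by $k$ closed intervals of radius $\gamma-\sigma/2$. Then there is a distribution $\lambda$ on $\cG$ with $\lambda(\{A:y\in\bar A\})\le\beta$ for every $y\in[0,1]$.
\end{claim}

\subsubsection{Construction of a Compatible Cover}\label{sec:scheme}

\begin{definition}[Scheme]
A \emph{record} is a partial function from $[N]$ to $Y$. A \emph{scheme} consists of free families $\cK_1,\dots,\cK_N$ and a rule that maps each round $t$ and each record with domain in $[t-1]$ to a set in $\cK_t$.

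To run the scheme on $g\in V$, start with the empty record. In round $t$, predict the set given by the rule. If $g_t$ is not in this set, we count a \emph{mistake} and add $t\mapsto g_t$ to the record.
\end{definition}

The essential requirement is that $\cK_t$ does not depend on the record. Runs on different hypotheses must therefore make compatible predictions.

\begin{lemma}[Compatible cover]\label{lem:scheme}
There is a distribution over schemes under which, for every $g\in V$, the expected number of mistakes is at most
\[
M:=8B^{8k+1}N^{1-1/k}\big(d\log(N+1)\big)^{1/k}.
\]
\end{lemma}

We first show that revealing one suitable label destroys a constant fraction of the shattered sets.

\begin{claim}\label{claim:cut}
Fix a forbidden tuple $F$, sets $U^1,\dots,U^k\subseteq V$, and $t\in[N]$. Let $\cS$ be the collection of subsets of $\{t,\dots,N\}$ that $(U^1,\dots,U^k)$ shatters with $F$. For $j\in[k]$ and $a\in A_j$, let $\cS_{j,a}$ be the collection of subsets of $\{t+1,\dots,N\}$ that are shattered with $F$ after $U^j$ is replaced by $\{g\in U^j:g_t=a\}$. Then $|\cS_{j,a}|\le(1-\frac1{4k^2})|\cS|$ for some $j$ and $a\in A_j$.
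\end{claim}

\begin{proof}
The number of pairs $(j,a)$ is $r=\sum_j|A_j|$, and $2\le r\le4k^2$. Each $\cS_{j,a}$ is contained in $\cS$. If $S$ belongs to all $r$ of these collections, then $S\cup\{t\}\in\cS$ as well, and we charge its $r\le2(r-1)$ occurrences equally to $S$ and $S\cup\{t\}$. Any other $S$ occurs at most $r-1$ times, and we charge these to $S$. Hence $\sum_{j,a}|\cS_{j,a}|\le(r-1)|\cS|$, and the claim follows by averaging.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
If $\cO$ is empty, we always predict $Y$. So assume that it is not. There are finitely many schemes. By the minimax theorem, it suffices to fix a distribution $\pi$ on $V$ and give a random scheme that makes at most $M$ mistakes in expectation when $g\sim\pi$. We may replace $V$ by the support of $\pi$. We build the scheme round by round, and let it predict $\emptyset$ on records that never arise.

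\medskip\noindent\emph{The free family.}
Condition on the coins used before round $t$. Partition $V$ into \emph{cells}, each consisting of the vectors that share a record at the start of round $t$. For a cell $U$, a label $a$, and a nonempty $A\subseteq Y$, put
\[
q_U(a)=\Pr_{g\sim\pi}[g_t=a\mid g\in U],\qquad
\psi_U(A)=\min_{a\in A}q_U(a),\qquad
\varphi(A)=\sum_U\pi(U)\psi_U(A).
\]
Let $\theta_t=\max_{F\in\cO}\min_j\varphi(A_j)$, and let $F_t=(A_1,\dots,A_k)$ attain the maximum. Define
\[
\cK_t=\{A\subseteq Y:\ \varphi(A')>\theta_t\text{ for all }A'\subseteq A\text{ with }1\le|A'|\le4k\}.
\]
This family is free, since every forbidden tuple has a set with $\varphi\le\theta_t$.

\medskip\noindent\emph{The default prediction.}
In cell $U$, order the labels by decreasing $q_U$, and take the longest initial segment that belongs to $\cK_t$. If this is not all of $Y$, let $a$ be the next label. The conditional probability of a mistake is at most $Bq_U(a)$. The segment extended by $a$ has a subset $A'$ with $1\le|A'|\le4k$ and $\varphi(A')\le\theta_t$, and $q_U(a)\le\psi_U(A')$. Summing over the cells, the default predictions err with probability at most
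\[
B\sum_{A':\ 1\le|A'|\le4k,\ \varphi(A')\le\theta_t}\varphi(A')\ \le\ B^{4k+1}\theta_t .
\]

\noindent\emph{Deliberate mistakes.}
We now make a few more mistakes in order to reveal labels. Put $p_j(U)=\theta_t\psi_U(A_j)/\varphi(A_j)$, or $p_j(U)=0$ if $\theta_t=0$. Since $\varphi(A_j)\ge\theta_t$,
\begin{equation}\label{eq:p}
0\le p_j(U)\le\psi_U(A_j)\le1,\qquad \sum_U\pi(U)p_j(U)=\theta_t .
\end{equation}
For each $U$ and $j$ with $p_j(U)>0$, and each $a\in A_j$, independently delete $a$ from the prediction in $U$ with probability $p_j(U)/q_U(a)$. The prediction remains in $\cK_t$. By \eqref{eq:p}, the deletions add at most $4k^2\theta_t$ to the probability of a mistake. So
\begin{equation}\label{eq:cost}
\Pr[\text{mistake in round }t]\le2B^{4k+1}\,\E[\theta_t].
\end{equation}
In return, for all $U$, $j$ and $a\in A_j$,
\begin{equation}\label{eq:reveal}
\Pr[g_t=a\text{ and round $t$ is a mistake}\mid g\in U]\ge p_j(U).
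\end{equation}

\noindent\emph{The potential.}
Draw $g^1,\dots,g^k$ from $\pi$, independently of each other and of the coins. Let $U^j_t$ be the cell of $g^j$ at the start of round $t$. For $F\in\cO$, let $Z_t(F)$ count the subsets of $\{t,\dots,N\}$ that $(U^1_t,\dots,U^k_t)$ shatters with $F$. Cells only shrink, so $Z_t(F)$ is nonincreasing in $t$. By Claim~\ref{claim:dim}, $1\le Z_t(F)\le(N+1)^d$.

Condition on the earlier coins and on $U^1_t,\dots,U^k_t$, and let $(j,a)$ be the pair that Claim~\ref{claim:cut} gives for $F_t$. Suppose that $g^j_t=a$ and that the run on $g^j$ makes a mistake in round $t$. Then $U^j_{t+1}\subseteq\{g\in U^j_t:g_t=a\}$, so $\log Z_t(F_t)-\log Z_{t+1}(F_t)\ge1/(4k^2)$. By \eqref{eq:reveal} and \eqref{eq:p}, this happens with conditional probability at least
\[
p_j(U^j_t)\ \ge\ \prod_{i=1}^kp_i(U^i_t).
\]
Given the earlier coins, the $k$ cells are independent, so this product has mean $\theta_t^k$ by \eqref{eq:p}. Thus $\sum_{F\in\cO}\log Z_t(F)$ decreases in round $t$ by at least $\E[\theta_t^k]/(4k^2)$ in expectation. Summing over the rounds,
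\[
\sum_{t=1}^N\E[\theta_t^k]\le4k^2B^{4k^2}d\log(N+1).
\]
By H\"older's inequality and $(4k^2)^{1/k}\le4$, we get $\sum_t\E[\theta_t]\le4B^{4k}N^{1-1/k}(d\log(N+1))^{1/k}$. Together with \eqref{eq:cost}, this proves the lemma.
\end{proof}

\subsubsection{Decoding the Noisy Labels}\label{sec:decode}

Fix a scheme. As in \cite{BPS09}, each record $\omega$ defines an expert $f_\omega$. Here $f_\omega(t)\in\cK_t$ is the output of the rule in round $t$ on the restriction of $\omega$ to $[t-1]$. Give this expert the initial weight $(NB)^{-|\omega|}$, where $|\omega|$ is the size of the domain of $\omega$. The total weight is $(1+1/N)^N\le e$. In round $t$, the decoder does the following.\footnote{Step 2 is similar in spirit to the decomposition of capped weight vectors in \cite{WK08}.}

\begin{enumerate}
\item For each nonempty $A$, let $w(A)$ be the total weight of the experts with $f_\omega(t)=A$. Make a working copy of these weights.
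\item Let $\cG$ be the collection of sets with positive working weight. If $\bigcup\cG$ cannot be covered by $k$ intervals of radius $\gamma-\sigma/2$, take $\lambda$ from Claim~\ref{claim:dual}, subtract the largest multiple of $\lambda$ that keeps the working weights nonnegative, and repeat. Each repetition removes a set from $\cG$, so this terminates.
\item Predict the centers, clipped to $[0,1]$, of $k$ intervals of radius $\gamma-\sigma/2$ that cover $\bigcup\cG$.
\item Let $u(A)\in[0,1]$ be the fraction of $w(A)$ that was subtracted, with $u(\emptyset)=0$. After seeing $y_t$, multiply the weight of each expert with $f_\omega(t)=A$ by
\[
1+\tfrac\Delta2\,u(A)\big(\Ind[y_t\in\bar A]-\beta\big).
\]
\end{enumerate}

\begin{lemma}[Decoding]\label{lem:decode}
Let $h\in\cH$, and suppose that the scheme makes $s$ mistakes on the rounding of $h$. Suppose also that $\Pr[\,|y_t-h(x_t)|\le\sigma\mid y_1,\dots,y_{t-1}]\ge\alpha$ for all $t$. Then the expected number of rounds in which the decoder $\gamma$-misses $h$ is at most $9\Delta^{-2}(s+1)\log(NB)$.
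\end{lemma}

\begin{proof}
The subtracted weights $w(A)u(A)$ form a nonnegative combination of distributions from Claim~\ref{claim:dual}. So $\sum_Aw(A)u(A)(\Ind[y\in\bar A]-\beta)\le0$ for every $y$, and the total weight never increases. Every multiplier is at least $1/2$, so all weights remain positive.

Let $\omega$ be the final record of the run on the rounding of $h$, so that $|\omega|=s$. Call the rounds outside the domain of $\omega$ \emph{good}. In a good round, $A=f_\omega(t)$ contains the rounded value of $h(x_t)$. Write $u_t=u(A)$, which is determined by the earlier labels, and $z_t=u_t(\Ind[y_t\in\bar A]-\beta)$. Conditionally on the earlier labels, $\E[z_t]\ge\Delta u_t$, and also $z_t^2\le u_t$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the log-weight of $f_\omega$ grows by at least $\Delta^2u_t/4$ in conditional expectation.

In each of the other $s$ rounds, this log-weight falls by at most $1$. It starts at $-s\log(NB)$ and never exceeds $1$. Hence
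\[
\frac{\Delta^2}{4}\,\E\sum_{t\text{ good}}u_t\ \le\ 1+s+s\log(NB).
\]
If $t$ is good and $u_t<1$, then $f_\omega(t)$ is still in $\cG$ at Step 3, so the list has an element within $\gamma$ of $h(x_t)$. The number of misses is therefore at most $s+\sum_{t\text{ good}}u_t$. The bound follows since $\log(NB)\ge1$.
\end{proof}

\subsubsection{Bounding the Generalization Error}\label{sec:batch}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given $N-1$ examples, choose $t\in[N]$ uniformly. To predict at a test point $x$, insert $x$ at position $t$ in the sequence of training points. Draw a scheme from Lemma~\ref{lem:scheme} for this sequence, run the decoder on the first $t-1$ labels, and output its list in round $t$.

For every $t$, the $N$ points are i.i.d. Given the points, the labels are independent of each other and of the scheme, and each is accurate with probability at least $\alpha$. The expected error is thus the expected fraction of rounds in which the decoder misses on an i.i.d.\ sequence. By Lemmas~\ref{lem:scheme} and~\ref{lem:decode}, this is at most $9\Delta^{-2}(M+1)\log(NB)/N$. It remains to use $M+1\le2M$ and $B\le2/\sigma$.
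\end{proof}

\subsection{Lower Bounds for List-Decodable Regression}\label{sec:lower}

Our first lower bound holds for every class.

\begin{theorem}[Finite joint-shattering dimension is necessary]\label{thm:lower}
Let $0<\alpha<\beta\le1$, $0\le\sigma\le\gamma/8$ and $\eps<\frac{3(\beta-\alpha)}{4(k+1)^2}$. Then
\[
m^k_\cH(\alpha,\gamma/4,\sigma,\eps)\ \ge\ \tfrac12\sqrt{\Dim{\beta}{\gamma}{\sigma}}.
\]
\end{theorem}

\begin{proof}
Let a set $S$ of size $d$ be $\sigma$-shattered with a $(\gamma,k)$-wide pattern $\cF$ of value at least $\beta$. Choose $c_0,\dots,c_k$ with pairwise distances at least $\gamma$, sets $A_j\in\cF$ with $c_j\in A_j$, and a distribution $P_0$ with $P_0(A_j)\ge\beta$ for all $j$. With $\Delta=\beta-\alpha$, put
\[
P=(1-\Delta)P_0+\Delta\cdot\mathrm{Unif}\{c_0,\dots,c_k\},\qquad Q_j=P(\,\cdot\mid A_j).
\]
Then $P(A_j)\ge\alpha$, so $P-\alpha Q_j$ is a nonnegative measure. Also $Q_j(c_j)\ge\Delta/(k+1)$.

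Draw $J$ uniformly from $\{0,\dots,k\}$, and then draw $b_x\sim Q_J$ independently for $x\in S$. Choose $h\in\cH$ within $\sigma$ of $b$ on $S$. Let $x$ be uniform on $S$, and let the label at $x$ have the distribution
\[
\alpha\,\delta_{b_x}+(P-\alpha Q_J),
\]
where $\delta$ denotes a point mass. This gives a distribution that is $(\alpha,\sigma)$-consistent with $h$.

Suppose that the learner uses $n<\sqrt d/2$ examples. With probability at least $1-\binom{n+1}{2}/d\ge3/4$, the training points and the test point $x$ are all distinct. Condition on such points. Averaging over $b$, the training labels are i.i.d.\ from $P$ whatever the values of $J$ and $b_x$. So the list is independent of $b_x$, which equals each $c_j$ with probability at least $\Delta/(k+1)^2$.

A list of $k$ numbers is at distance at least $\gamma/2$ from some $c_j$. If $b_x=c_j$, then the list is at distance at least $3\gamma/8$ from $h(x)$. The expected error at radius $\gamma/4$ is thus at least $3\Delta/(4(k+1)^2)>\eps$.
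\end{proof}

Our second lower bound shows that the rate in Theorem~\ref{thm:upper} cannot be improved by any polynomial factor.

\begin{theorem}[The exponent $k$ is necessary]\label{thm:rate}
For all $k,d\ge1$, there is a class $\cH$ with values in $\{0,\frac1k,\dots,1\}$ that has the following properties.
\begin{enumerate}
\item[(a)] $\Dim{\beta}{\gamma}{\sigma}\le d$ for all $\beta$, whenever $\sigma<\min\{\gamma/2,1/(2k)\}$.
\item[(b)] For every $\alpha\in(0,1)$ and integer $\ell\ge1$, there is a $c=c(k,\alpha,\ell)>0$ such that, for all $\gamma<1/(2k)$ and $\eps\le c$,
\[
m^k_\cH(\alpha,\gamma,0,\eps)\ \ge\ c\,\big(d/\eps^k\big)^{\ell/(\ell+1)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The class contains about $1/\eps$ binary cubes, and every $k$ of them form a fan on their own $d$ points. The noise hides which cube contains the target, almost until the learner has seen a constant fraction of these roughly $d/\eps^k$ points. Without noise, a single nonzero label would identify the cube.

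\section{The Breakdown Point}\label{sec:breakdown}

We now remove the scales from our bounds. If $\cH$ takes at most $k$ values at every point, the learner can list them all. For any other class, define
\[
\alpha_k(\cH)=\max\Big(\Big\{\tfrac1{k+1}\Big\}\cup\Big\{v(\cF):\ \cF\text{ is persistent and }\big|\textstyle\bigcup\cF\big|>k\Big\}\Big).
\]
Discarding sets cannot decrease the value of a pattern, so it suffices to consider patterns with at most $k+1$ sets. The value of such a pattern depends only on which regions of its Venn diagram are nonempty. Hence the maximum is attained, and it lies in a finite set of rational numbers that depends only on $k$.

\subsection{Exact Threshold for a Given List Size}

The following compactness statement is proved in Appendix~\ref{app:compact}.

\begin{claim}\label{claim:compact}
Let $\beta,\gamma>0$. If $\Dim{\beta}{\gamma}{\sigma}=\infty$ for every $\sigma>0$, then some $(\gamma,k)$-wide pattern of value at least $\beta$ is persistent.
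\end{claim}

\begin{theorem}[Breakdown point]\label{thm:breakdown}
Suppose that $\cH$ takes more than $k$ values at some point, and let $\alpha\in(0,1]$. If $\alpha>\alpha_k(\cH)$, then $\cH$ is $(\alpha,k)$-list-decodable. If $\alpha<\alpha_k(\cH)$, then it is not.
\end{theorem}

\begin{proof}
Suppose that $\alpha>\alpha_k(\cH)$, and choose $\beta$ strictly between them. Fix $\gamma\in(0,1]$. The dimension is nondecreasing in its tolerance, so Claim~\ref{claim:compact} shows that $\Dim{\beta}{\gamma/2}{12k^2\sigma}$ is finite for all small enough $\sigma$. Theorem~\ref{thm:upper} now applies.

Suppose that $\alpha\le1/(k+1)$. Put all the mass on a point at which $\cH$ takes $k+1$ distinct values, and let the label be uniform on these values. This one distribution is $(\alpha,0)$-consistent with $k+1$ hypotheses. For small $\gamma$, every list $\gamma$-misses one of them, so the expected error is at least $1/(k+1)$ for some target.

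Finally, suppose that $\alpha<\beta=v(\cF)$, where $\cF$ is persistent and has more than $k$ labels. Then $\cF$ is $(\gamma,k)$-wide for some $\gamma>0$, and $\Dim{\beta}{\gamma}{\sigma}=\infty$ for all $\sigma>0$. Theorem~\ref{thm:lower} gives a fixed $\eps>0$ with $m^k_\cH(\alpha,\gamma/4,\sigma,\eps)=\infty$ for all $\sigma\in(0,\gamma/8]$. The same then holds for larger $\sigma$.
\end{proof}

\subsection{From Some Noise to Any Noise}

\begin{theorem}[Fans characterize noise tolerance]\label{thm:fan}
For every $\cH\subseteq[0,1]^\cX$ and $k\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cH$ is $(\alpha,k)$-list-decodable for some $\alpha\in(0,1)$.
\item[(b)] No $k$-fan is persistent.
\item[(c)] $\cH$ is $(\alpha,\lfloor k/\alpha\rfloor)$-list-decodable for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A $k$-fan has $k+1$ labels and value $1$, so (a) implies (b) by Theorem~\ref{thm:lower}. Taking $k/(k+1)<\alpha<1$ shows that (c) implies (a).

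Assume (b), and let $L=\lfloor k/\alpha\rfloor$. We may assume that $\cH$ takes more than $L$ values at some point. Let $\cF$ be a persistent pattern whose union $W$ has more than $L$ elements, and let $P$ attain $v(\cF)$. For any label $c$, the members of $\cF$ that contain $c$ have at most $k$ labels in total, since otherwise their subsets would give a persistent $k$-fan. For each $a\in W$, choose $A_a\in\cF$ with $a\in A_a$. Then
\[
(L+1)\,v(\cF)\ \le\ \sum_{a\in W}P(A_a)\ =\ \sum_{c\in W}P(c)\,|\{a\in W:c\in A_a\}|\ \le\ k .
\]
So $\alpha_L(\cH)\le k/(L+1)<\alpha$, and Theorem~\ref{thm:breakdown} gives (c).
\end{proof}

A persistent $1$-fan $\{\{c,c_1\}\}$ makes the fat-shattering dimension infinite at scale $|c-c_1|/4$. Thus every class whose fat-shattering dimension is finite at all scales is $(\alpha,\lfloor1/\alpha\rfloor)$-list-decodable. One might guess that $k\lfloor1/\alpha\rfloor$ labels suffice in general. The next example shows that they do not, and that $k/\alpha$ is asymptotically optimal.

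\begin{example}
Fix integers $1\le p<q$ and $r\ge1$. Arrange $q$ core labels on a cycle. For each of the $q$ arcs of $p$ consecutive core labels, form $r$ sets, each consisting of the arc and one new private label. Let $\cF$ be the family of these $qr$ sets, and let $\cH=\bigcup_{A\in\cF}A^\N$. The persistent patterns are exactly the families of subsets of members of $\cF$.

The uniform distribution on the core gives $v(\cF)\ge p/q$. Each label lies in at most a $p/q$ fraction of the sets, so $v(\cF)=p/q$. Let $L=q(r+1)-1$. A persistent pattern with more than $L$ labels uses every private label, so it contains a subset of every member of $\cF$ and has value at most $p/q$. Hence $\alpha_L(\cH)=p/q$, and every rational number in $(0,1)$ is a breakdown point.

The sets containing a given label have at most $k=pr+q$ labels in total, so no $k$-fan is persistent. Yet for $\alpha<p/q$, lists must have size greater than $L$, and $L/k\to q/p$ as $r\to\infty$.
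\end{example}

\section{Conclusion}

We have shown that list decoding is governed by the label sets that a class shatters on common points. Their fractional cover numbers give the exact breakdown point, and fans decide whether any noise can be tolerated. Several finer questions remain. Theorem~\ref{thm:breakdown} does not decide what happens when $\alpha$ equals $\alpha_k(\cH)$. Theorem~\ref{thm:rate} shows that our sample bound is nearly tight in the worst case, but for an individual class we prove only the lower bound $\Omega(\sqrt d)$.

\subsubsection*{Dependence on the Number of Labels}

The factor $(2/\sigma)^{9k}$ in Theorem~\ref{thm:upper} arises because the cover is made compatible at all labels, including those that the data would soon rule out. Removing it seems to be the main obstacle to treating infinite discrete label spaces, or exact real-valued labels in the sense of \cite{AHKKV23}.

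\begin{openproblem}
Does Theorem~\ref{thm:upper} hold with a polylogarithmic dependence on $1/\sigma$, if the pattern in the definition of the dimension may vary from point to point?
\end{openproblem}

\appendix

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Claim~\ref{claim:dim}}

Let $S$ be shattered with the forbidden tuple $(A_1,\dots,A_k)$. By (iii), some $A_j$ has at least two elements. Hence the points $x_t$ with $t\in S$ are distinct.

The union of the $A_j$ has at most $4k^2$ elements. Join two of them if they are within $3\sigma$ of each other, and choose a representative in each connected component. Replace each element by its representative, and let $\cF=\{A_1',\dots,A_k'\}$ be the resulting pattern. No element moves by more than $12k^2\sigma-3\sigma$. We check three properties.

First, rounding changes a value by at most $\sigma/2$. So $\cH$ $12k^2\sigma$-shatters $\{x_t:t\in S\}$ with $\cF$.

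Second, the $k+1$ points in (iii) remain at pairwise distances at least $\gamma-24k^2\sigma\ge\gamma/2$. So $\cF$ is $(\gamma/2,k)$-wide.

Third, the elements within $3\sigma/2$ of a given $y\in[0,1]$ all lie in one component. Map $y$ to the representative of that component, or to an arbitrary label if there is no such element. This sends $\bar A_j$ into $A_j'$. The image of the distribution in (ii) shows that $v(\cF)\ge\beta$.

Therefore $|S|\le\Dim{\beta}{\gamma/2}{12k^2\sigma}\le d$. \qed

\subsection{Proof of Claim~\ref{claim:dual}}

Covering $\bigcup\cG$ greedily from the left produces points $c_0<\dots<c_k$ in $\bigcup\cG$ with consecutive gaps greater than $2\gamma-\sigma$. Choose sets $A_j\in\cG$, not necessarily distinct, with $c_j\in A_j$. Consider the game in which one player picks $y$, the other picks $j$, and the payoff is $\Ind[y\in\bar A_j]$. Only finitely many choices of $y$ behave differently. By the minimax theorem, either the required $\lambda$ exists, or some $P$ has $P(\bar A_j)\ge\beta$ for all $j$. We assume the latter and construct a forbidden tuple inside the free family.

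We first discard one set. Since $\beta>1/(k+1)$, there are $i\ne j$ with $\bar A_i\cap\bar A_j\ne\emptyset$. So some $a\in A_i$ and $a'\in A_j$ satisfy $|a-a'|\le3\sigma$. Then $|a-c_i|+|a'-c_j|>2\gamma-4\sigma$, and by symmetry we may assume that $|a-c_i|>\gamma-2\sigma$. At most one of $c_0,\dots,c_k$ is within $\gamma-2\sigma$ of $a$. Let $l$ be its index, or any index other than $i$ if there is none. In both cases $l\ne i$. Discard $A_l$, and replace $c_l$ by $a$. The remaining $k$ sets contain $k+1$ marked points with pairwise distances greater than $\gamma-2\sigma$.

We next shrink the remaining sets. By Carath\'eodory's theorem, we may assume that $P$ is supported on at most $k+1$ points. In each $A_j$, keep the marked points it contains. For each support point $y\in\bar A_j$, also keep one element of $A_j$ within $3\sigma/2$ of $y$. The new sets are nonempty, have size at most $2k+2\le4k$, and satisfy (ii) and (iii). They belong to the free family, because it is closed under taking subsets. This is a contradiction. \qed

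\section{Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

For each integer $R\ge\max\{k,2\}$, let
\[
\cX_R=\{(R,T,i):\ T\subseteq[R],\ |T|=k,\ i\in[d]\},
\]
and let $\cX$ be the union of these blocks. For $r\in[R]$, let $\cH_{R,r}$ consist of all functions $h$ such that
\begin{itemize}
\item $h(R,T,i)\in\{0,j/k\}$ if $r$ is the $j$th smallest element of $T$, and
\item $h=0$ at all other points of $\cX$.
\end{itemize}
Let $\cH=\bigcup_{R,r}\cH_{R,r}$.

\medskip\noindent\emph{Part (a).}
Suppose that a nonempty set $S$ is $\sigma$-shattered with a $(\gamma,k)$-wide pattern. Since $\sigma<1/(2k)$, each label of the pattern is within $\sigma$ of exactly one element of $\{0,\frac1k,\dots,1\}$. Since $\gamma>2\sigma$, all $k+1$ of these elements arise in this way. So for each $j\in[k]$, some hypothesis is identically $j/k$ on $S$. It follows that $S$ lies in one block, and that the $j$th smallest element of $T$ is the same for all $(R,T,i)\in S$. As this holds for every $j$, the set $T$ is the same throughout $S$. Thus $|S|\le d$.

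\medskip\noindent\emph{Part (b).}
A point may be sampled several times, so we use priors with matching moments, a standard device in distribution estimation (see \cite{WY19}). Take $\ell+1$ distinct nodes in $[0,1-\alpha]$, together with the node $1$. Some nonzero signed measure on these $\ell+2$ nodes annihilates all polynomials of degree at most $\ell$. Its weight at $1$ is nonzero, because the Vandermonde matrix of the other nodes is invertible, and we take this weight to be positive. Normalizing the positive and negative parts gives probability distributions $\nu^+$ and $\nu^-$ with the same first $\ell$ moments. Here $\nu^-$ is supported on $[0,1-\alpha]$, and $\nu^+$ is supported on $[0,1-\alpha]\cup\{1\}$. The mass $\kappa=\nu^+(\{1\})>0$ depends only on $\alpha$ and $\ell$.

Let $R=\lfloor\kappa/(4k\eps)\rfloor$, which is at least $\max\{k,2\}$ for small $\eps$. Let the marginal be uniform on $\cX_R$, and put $n_0=|\cX_R|=d\binom Rk$. Draw $r\in[R]$ uniformly. Then, independently for each $x=(R,T,i)$, do the following.
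\begin{enumerate}
\item Draw $j_x\in[k]$ uniformly.
\item Draw $\tau_x\sim\nu^+$ if $r$ is the $j_x$th smallest element of $T$, and $\tau_x\sim\nu^-$ otherwise.
\item Set $h(x)=j_x/k$ if $\tau_x=1$, and $h(x)=0$ otherwise.
\item Let a label at $x$ equal $j_x/k$ with probability $\tau_x$, and $0$ otherwise.
\end{enumerate}
With $h=0$ outside $\cX_R$, we have $h\in\cH_{R,r}$, and the distribution is $(\alpha,0)$-consistent with $h$.

Suppose that the learner uses $n\le n_0^{\ell/(\ell+1)}/4$ examples. Some point appears more than $\ell$ times with probability at most $n^{\ell+1}/n_0^\ell\le1/4$. The test point appears in the sample with probability at most $n/n_0\le1/4$. Condition on points for which neither event occurs.

Given $r$ and $j_x$, the law of at most $\ell$ labels at $x$ depends only on $j_x$ and the first $\ell$ moments of $\tau_x$. So the training labels are independent of $r$, and hence of the value of $h$ at the test point. That value equals each nonzero label with probability $\kappa/(kR)$. It equals $0$ with probability $1-\kappa/R\ge\kappa/(kR)$. Since $\gamma<1/(2k)$, a list of size $k$ is at distance more than $\gamma$ from one of the $k+1$ labels. The expected error is therefore at least $\kappa/(2kR)\ge2\eps$.

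Finally, $n_0\ge d(R/k)^k\ge d\,(\kappa/(8k^2\eps))^k$, which gives the bound. \qed

\section{Proofs from Section~\ref{sec:breakdown}}

\subsection{Proof of Claim~\ref{claim:compact}}\label{app:compact}

For each $i\ge1$, some set of size $i$ is $(1/i)$-shattered with a $(\gamma,k)$-wide pattern of value at least $\beta$. From this pattern, choose points $c_0,\dots,c_k$ with pairwise distances at least $\gamma$, and sets $A_j\ni c_j$. By Carath\'eodory's theorem, some $P=\sum_{l=1}^{k+2}p_l\delta_{z_l}$ has $P(A_j)\ge\beta$ for all $j$. Let $I_j=\{l:z_l\in A_j\}$, and shrink $A_j$ to $\{c_j\}\cup\{z_l:l\in I_j\}$. This preserves both the shattering and the inequalities $\sum_{l\in I_j}p_l\ge\beta$.

Pass to a subsequence of the indices $i$ along which the sets $I_j$ are constant and all the $c_j$, $z_l$ and $p_l$ converge. The limits define a $(\gamma,k)$-wide pattern $\cF$ of value at least $\beta$. Given $\sigma>0$, all large $i$ in the subsequence satisfy $1/i\le\sigma/2$ and have every $c_j$ and $z_l$ within $\sigma/2$ of its limit. The corresponding set of size $i$ is then $\sigma$-shattered with $\cF$. So $\cF$ is persistent. \qed

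\end{document}
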